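\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\mathsf{Var}}\newcommand{\eps}{\varepsilon}

\title{The Exact Leading Term in the Sample Complexity of\\ Policy Learning with a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many calls to a generative model are needed to find, with probability $1-\delta$, a deterministic $\eps$-optimal policy in a $\gamma$-discounted Markov decision process with $S$ states and $A$ actions. For non-adaptive sampling the answer is known up to a constant factor. We determine the leading term over all learners, adaptive ones included, together with its constant. It is
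\[
\frac{2\sigma^2\,S\,(1+\sqrt{A-1})^2}{\eps^2}\,\log\frac S\delta,
\qquad\text{where}\quad
\sigma^2=\max_{0\le p\le1}\frac{\gamma^2p(1-p)}{(1-\gamma p)^4}\underset{\gamma\to1}{\sim}\frac{27}{256(1-\gamma)^3}.
\]
The formula applies to every $A\ge2$ and every $\gamma\in[1/2,1)$. For fixed $\delta$ and $A$ at most polynomial in $S$, it is asymptotically exact whenever $S\to\infty$ and $(1-\gamma)\eps\to0$, however slowly. The upper bound is non-asymptotic and holds for all $\eps\le1/(1-\gamma)$. It is attained by a model-based algorithm that rechecks a few of the estimates on which its plans rely.
\end{abstract}

\tableofcontents

\section{Introduction}

A generative model of a Markov decision process (MDP) returns a random next state for any state-action pair that the learner names \citep{KS99}. It separates the statistical cost of reinforcement learning from the cost of exploration. The basic question is how many queries are needed to find a policy that is $\eps$-optimal from every initial state with probability $1-\delta$. We write $S$ and $A$ for the numbers of states and actions, $\gamma$ for the discount factor, and $H=1/(1-\gamma)$.

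Model-based methods estimate the transition kernel and plan in the estimated MDP. Following \citet{AMK13} and \citet{AKY20}, \citet[Theorem 1]{LWCC20} proved that such a method, with slightly perturbed rewards, needs
\[
O\Big(\frac{SAH^3}{\eps^2}\log\frac{SAH}{\eps\delta}\Big)
\]
queries for every $\eps\in(0,H]$. \citet{ZC24} removed the perturbation. \citet{ZC26} then reduced the logarithm to $\log(SA/\delta)$, and showed that this order is optimal when the queries are chosen in advance.

\paragraph{Motivation: the leading term.}
These results leave the minimax sample complexity undetermined in two respects. The matching lower bound does not cover learners that adapt their queries to the data. Also, the constants in the upper and lower bounds are several orders of magnitude apart. At this resolution one cannot tell which MDPs are hardest, or how a budget should be divided among the actions.

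\paragraph{Contributions.}
We settle both points to first order. Define
\begin{equation}\label{eq:Tstar}
T_\star:=\frac{2\sigma^2S\,(1+\sqrt{A-1})^2}{\eps^2}\log\frac S\delta,
\qquad
\sigma^2:=\max_{0\le p\le1}\frac{\gamma^2p(1-p)}{(1-\gamma p)^4}.
\end{equation}
Theorem~\ref{thm:upper} gives an algorithm whose query count is $T_\star$ plus explicit lower-order terms. Theorem~\ref{thm:lower} shows that no learner improves on $T_\star$. Unless $A$ is superpolynomial in $S/\delta$, the two bounds meet for large $S$ as soon as $\eps=o(H)$. The exact constant is thus reached once the sample size exceeds $SAH\log(S/\delta)$ by any diverging factor. Table~\ref{tab} summarizes the comparison.

The upper bound has four ingredients.
\begin{enumerate}
\item A variance inequality shows that no Markov reward process is harder to evaluate than a single state with a self-loop.
\item A planner is drawn to the pairs whose estimates happen to be too favourable. We remove this bias by re-estimating a few pairs sampled from the planner's own trajectories.
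\item These corrections make the rewards depend on the empirical transitions. We build a planner that stays accurate under such feedback with only a constant factor more samples.
\item A cheaply obtained policy is certified at almost all states. It is then repaired at the remaining states, at negligible cost and without harming the certified ones.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Bound & Number of queries & Sampling\\
\midrule
\citet{LWCC20} & upper & $O\big(SAH^3\eps^{-2}\log\frac{SAH}{\eps\delta}\big)$ & uniform\\[2pt]
\citet{ZC26} & upper & $37^2\,SAH^3\eps^{-2}\log\frac{16SA}{\delta}$ & uniform\\[2pt]
\citet{ZC26} & lower & $\Omega\big(SAH^3\eps^{-2}\log\frac{SA}{\delta}\big)$ & non-adaptive\\[2pt]
\citet{FYY20} & lower & $\Omega\big(SAH^3\eps^{-2}\log\frac1\delta\big)$ & adaptive\\[2pt]
\textbf{This paper} & both & $(1+o(1))\,T_\star$ & adaptive\\
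\bottomrule
\end{tabular}
\caption{Finding an $\eps$-optimal policy with a generative model. Corollary~\ref{cor} states the regime of the last row.}\label{tab}
\end{table}

\section{Problem formulation}

\paragraph{Models and background.}
An MDP has a state space $\cS$, an action space $\cA$, an unknown kernel $P$ and a known reward $r:\cX\to[0,1]$, where $\cX=\cS\times\cA$. The row of $P$ at a pair $x$ is $P_x$. Policies are deterministic maps $\pi:\cS\to\cA$, as in \citet{LWCC20}. A policy induces a transition matrix $P_\pi$, a reward vector $r_\pi$ and a value function $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. We fix an optimal policy $\pi^\star$, with value $V^\star$. Throughout,
\[
S,A\ge2,\qquad \gamma\in[1/2,1),\qquad \eps\in(0,H],\qquad\delta\in(0,1/2].
\]

\paragraph{A generative model and adaptive learners.}
A query at $x$ returns an independent draw from $P_x$. A learner may randomize and may choose each query in light of earlier answers. It stops after an almost surely finite number $T$ of queries and outputs a policy $\widehat\pi$. It is \emph{$(\eps,\delta)$-correct} if, on every MDP,
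\[
\Prob\big(V^{\widehat\pi}(s)\ge V^\star(s)-\eps\text{ for all }s\big)\ge1-\delta .
\]
On this event the Q-functions also satisfy $Q^{\widehat\pi}\ge Q^\star-\gamma\eps$. Let $\mathsf T_{\rm fix}$ be the smallest deterministic bound on $T$ among correct learners. Let $\mathsf T_{\rm exp}$ be the infimum, over correct learners, of the worst-case value of $\E T$.

\paragraph{Notation.}
We write $C$ for universal constants and $C_\eta$ for constants depending only on $\eta$. Their values may change between occurrences. Operations on vectors are entrywise. Put $L=\log(S/\delta)$ and $\omega=\sqrt{A-1}$, so that $A\le(1+\omega)^2\le2A$.

The occupancy distribution of $\pi$ from $s$ is $d^\pi_s(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Prob^\pi_s(x_t=x)$. A draw from it is obtained by simulating $\pi$ for a geometric number of steps, which takes at most $H$ queries on average. For a cost vector $g\in\mathbb R^{\cX}$ and a function $f\in\mathbb R^{\cS}$, define
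\[
J^\pi_g(s)=H\sum_xd^\pi_s(x)g(x),\qquad J^\star_g=\min_\pi J^\pi_g,\qquad
\cE_f(s,a)=\sum_{s'}P_{s,a}(s')\big(f(s')-f(s)\big)^2 .
\]
Note that $J^\pi_g$ is linear and monotone in $g$, and that $\Var_{P_x}(f)\le\cE_f(x)$.

The substitution $v=\gamma(1-p)/(1-\gamma p)$ in \eqref{eq:Tstar} gives
\begin{equation}\label{eq:sigma}
\sigma^2=H^3\max_{0\le v\le\gamma}v(1-v)^2(\gamma-v),
\qquad\text{so}\qquad
\tfrac9{64}\big(\gamma-\tfrac14\big)H^3\le\sigma^2\le\tfrac{27}{256}H^3 .
\end{equation}

\section{Audited model-based planning}

\subsection{Algorithm}

Fix $\eta\in(0,1/100]$ and set
\begin{gather*}
\alpha=\eta\eps,\qquad\Delta=\sqrt{H\eps},\qquad\ell=20\log\frac{SA}\delta,\qquad
\rho=\ell^{-10}e^{-2\eta^3L},\qquad n_0=\frac{H^3}{\alpha^2},\\
\bar\sigma=\sigma+6H\sqrt\eps,\qquad
N=\frac{2\bar\sigma^2\log(2S/\delta)}{(1-50\eta)\eps^2},\qquad
N_0=\Big\lceil n_0\log\frac2\rho+\frac{H^2\ell}\alpha\Big\rceil,\\
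N_1=N_0+\lceil(1+\omega)N\rceil,\qquad N_2=N_0+\lceil(1+1/\omega)N\rceil .
\end{gather*}
Observe that $\alpha\le\eps\le\Delta\le H$ and $N_1\ge N_2\ge N_0\ge n_0$. The algorithm uses three subroutines, each of which draws its own samples.

\paragraph{Planners.}
A planner has parameters $(B,\eps_0)$ and a set of allowed pairs, which is $\cX$ unless stated otherwise. It is called with a nonnegative cost vector $g$ and returns an allowed policy $\pi$ and a vector $J$. If the optimal allowed cost satisfies $J^\star_g\le B$, then with high probability
\[
J\le J^\star_g\le J^\pi_g\le J+\eps_0 .
\]
The planner solves an empirical MDP, tests each row against held-out samples, and redraws any row that fails. Appendix~\ref{app:planner} gives the construction. After Stage~1 below, all planners have parameters $(8\Delta,\alpha)$.

\paragraph{Surveys and audits.}
Stage~1 produces a reference function $U$. A batch of queries at $x=(s,a)$, with empirical distribution $\widehat P_x$, gives the cost estimate
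\begin{equation}\label{eq:est}
\big(U(s)-r(x)-\gamma\widehat P_xU\big)_+ .
\end{equation}
A \emph{survey} computes \eqref{eq:est} at every pair. An \emph{audit} of $x$ replaces the estimate at $x$ by one computed from $\lceil\ell n_0\rceil$ new queries. A second audit of the same pair within a stage does nothing.

\paragraph{Screening.}
To \emph{screen} a survey, start a new planner, put $K=\lceil\sqrt\rho\,SA\rceil$, and draw $k$ uniformly from $\{0,\dots,K-1\}$. Repeat the following $k$ times: call the planner on the current estimates to get a policy $\pi$, draw a uniform state $s$ and a pair $x\sim d^\pi_s$, and audit $x$. Then call the planner once more and return its answer.

\paragraph{The four stages.}
\begin{enumerate}
\item \emph{Reference.} Call a planner with parameters $(H,\Delta)$ on the cost $1-r$. With $J$ its output vector, set $U=H-J$.
\item \emph{Candidate.} Take a survey with $N_0$ queries per pair and screen it. Let $\pi_0$ be the resulting policy.
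\item \emph{Certification.} Take a survey $\widehat c$ with $N_1$ queries at each pair $(s,\pi_0(s))$ and $N_2$ queries at every other pair. Call a new planner on $\widehat c$, allowing only the pairs of $\pi_0$, and let $J_0$ be its output vector. Then screen $\widehat c$ to obtain $(\pi_1,J_1)$. Set
\[
\cR=\{s:J_0(s)-J_1(s)>11\alpha\}.
\]
\item \emph{Repair.} Take a survey with $N_0$ queries per pair. For $x\in\cR\times\cA$, consider the following chain on pairs, started at $x$. After a transition to $s'$, it moves to $(s',\pi_0(s'))$ if $s'\notin\cR$, and returns to $x$ if $s'\in\cR$. Let $\nu_x$ be its discounted occupancy distribution. Draw $\lceil2\ell^3\rceil$ pairs from each $\nu_x$ and audit them. Call a new planner on the resulting estimates, allowing all actions on $\cR$ and only $\pi_0$ elsewhere. Output its policy $\widehat\pi$.
\end{enumerate}
Apart from sampling and averaging, the computation consists of solving $O(SA)$ empirical MDPs.

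\subsection{Theoretical guarantees}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\eta\in(0,1/100]$, the algorithm is $(\eps,\delta)$-correct. On every MDP it satisfies $\E T\le\overline T$ and $\Prob(T>\overline T)\le(\delta/S)^{\eta^3}$, where
\begin{equation}\label{eq:main}
\overline T=(1+C\eta)\,T_\star+\frac{C\,SA}{\eta^2}\Big(\frac{H^3}{\eps^2}\log\log\frac{SA}\delta+\frac{H^2}\eps\log\frac{SA}\delta\Big).
\end{equation}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. If $\eps\le H/C_\eta$ and $S/\delta\ge C_\eta$, then for each $(\eps,\delta)$-correct learner there is an MDP on which
\[
\Prob\big(T\ge(1-\eta)(1-1/S)\,T_\star\big)\ge1-\delta-\eta .
\]
\end{theorem}

\begin{corollary}[Exact leading term]\label{cor}
Let $(S,A,\gamma,\eps,\delta)$ vary in any way such that
\begin{equation}\label{eq:regime}
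S\to\infty,\qquad\frac{\log\log(SA/\delta)}{\log(S/\delta)}\to0,\qquad
(1-\gamma)\eps\,\frac{\log(SA/\delta)}{\log(S/\delta)}\to0 .
\end{equation}
Then $\mathsf T_{\rm exp}=(1+o(1))(1-\delta)T_\star$. If also $\log(1/\delta)=o(\log S)$, for example if $\delta$ is fixed, then
\[
\mathsf T_{\rm fix}=(1+o(1))\,T_\star .
\]
\end{corollary}

When $A$ is at most polynomial in $S/\delta$, condition \eqref{eq:regime} reduces to $S\to\infty$ and $(1-\gamma)\eps\to0$. The discount factor and the number of actions may stay fixed or vary. If $\gamma\to1$, then
\[
T_\star\sim\frac{27}{128}\cdot\frac{S\,(1+\sqrt{A-1})^2}{(1-\gamma)^3\eps^2}\log\frac S\delta .
\]

\subsection{Comparisons with prior works and implications}

\paragraph{Prior upper bounds.}
\citet[Theorem 1]{ZC26} prove that the plug-in policy is $(\eps,\delta)$-correct with $\lceil37^2H^3\eps^{-2}\log(16SA/\delta)\rceil$ queries per pair. They did not seek to optimize the constant. For fixed $\eta$, the bound \eqref{eq:main} never exceeds this order. Its leading term is at most $\frac{27}{64}SAH^3\eps^{-2}\log(S/\delta)$, and in the regime \eqref{eq:regime} that term is exact.

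\paragraph{Prior lower bounds.}
The adaptive lower bound of \citet{FYY20} has the logarithm $\log(1/\delta)$, and the bound of \citet{ZC26} concerns non-adaptive sampling. Theorem~\ref{thm:lower} covers adaptive learners with the logarithm $\log(S/\delta)$ and the sharp constant. Its instances are built from the self-loops of \citet{AMK13}.

\begin{remark}[Adaptivity is needed when $A\ge3$]
Suppose a learner fixes the number of queries at each pair in advance. The two least-queried actions of each state receive at most a fraction $2/A$ of the total. Place the two-action instances of Section~\ref{sec:lower} on these actions, and let all other actions lead to the absorbing state with no reward. The proof of Theorem~\ref{thm:lower} uses correctness only on those instances. Under \eqref{eq:regime}, the learner therefore needs $(1-o(1))\frac{2A}{(1+\omega)^2}T_\star$ queries. The factor $2A/(1+\omega)^2$ exceeds $1$ for every $A\ge3$.
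\end{remark}

\section{Other related works}

For multi-armed bandits, \citet{EMM06} used adaptivity to remove the factor $\log A$, and \citet{HKS20} studied the worst-case constant for many arms. \citet{GK19} and \citet{DK19} characterized the cost of finding an $\eps$-best arm on a fixed instance as $\delta\to0$. For $A$ equal Gaussian arms their characteristic time is proportional to $(1+\sqrt{A-1})^2$. The underlying square-root allocation goes back to \citet{D55}. Our result shows that the same factor governs the worst case over all MDPs, although there the errors of different states interact. \citet{AP21} study instance-dependent best policy identification with a generative model as $\delta\to0$. A factor $\log(S/\delta)$ also appears in the lower bounds of \citet{MT26} for risk-sensitive objectives.

Several of our tools are borrowed. Recentring at a reference value function follows \citet{SWWYY18}. Lemma~\ref{lem:energy} is a form of the total variance bound of \citet{AMK13}. The quantity bounded in Lemma~\ref{lem:var} is the asymptotic variance of policy evaluation; see \citet{KPRWJ21}. The analysis of the planner uses the one-parameter decoupling of \citet{AKY20} and \citet{LWCC20}, with the two-endpoint bracketing idea of \citet{ZC26}. It also uses the sparse reuse of a holdout set \citep{DFHPRR15} and a count of resampling histories in the spirit of \citet{MoT10}.

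\section{Analysis: the upper bound}

\subsection{Two key lemmas}

The first lemma explains the constant $\sigma^2$. It is proved in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
For every MDP, policy $\pi$ and state $s$,
\[
\gamma^2\sum_x\big(Hd^\pi_s(x)\big)^2\,\Var_{P_x}(V^\pi)\le\sigma^2 .
\]
Moreover, the maximum in \eqref{eq:sigma} is attained at some $v\in[0.179,\,0.25]$.
\end{lemma}

The second lemma lets screening reuse one cheap transition model. It is proved in Appendix~\ref{app:planner}.

\begin{lemma}\label{lem:planner}
Fix $0<\eps_0\le B$, a set of allowed pairs containing at least one pair per state, and two nonnegative cost vectors $g^{\rm old}$ and $g^{\rm new}$. A caller makes at most $SA$ calls, the first with cost $g^{\rm old}$. Between calls it may switch one entry to its value in $g^{\rm new}$. Its choices may depend on earlier answers and on randomness independent of the planner's samples.

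There is a planner that makes at most $C\,SAHB^2\ell/\eps_0^2$ queries in total and succeeds with probability at least $1-9(SA)^3e^{-\ell}$ in the following sense. For every call whose cost $g$ has optimal allowed cost $J^\star_g\le B$, the answer $(\pi,J)$ satisfies
\begin{equation}\label{eq:planner}
0\le J(s)\le g(x)+\gamma P_xJ\quad\text{for all allowed }x=(s,a),
\qquad\text{and}\qquad J^\pi_g\le J+\eps_0 .
\end{equation}
In particular, $J\le J^\star_g\le J^\pi_g\le J+\eps_0$.
\end{lemma}

\subsection{Residual costs and their estimates}

Suppose the planner of Stage~1 succeeds, and condition on $U$. Since $J^\star_{1-r}=H-V^\star$, \eqref{eq:planner} gives
\[
V^\star\le U\le\min\{H,V^\star+\Delta\},\qquad c(s,a):=U(s)-r(s,a)-\gamma P_{s,a}U\ge0 .
\]
Telescoping gives $J^\pi_c=U-V^\pi$ for every $\pi$. Hence
\begin{equation}\label{eq:reduce}
V^\star-V^\pi=J^\pi_c-J^\star_c,\qquad J^\star_c=J^{\pi^\star}_c\le\Delta .
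\end{equation}

A batch at $x$ has error $\xi(x)=\gamma(P_x-\widehat P_x)U$. Its estimate \eqref{eq:est} equals $(c(x)+\xi(x))_+$, which is within $|\xi(x)|$ of $c(x)$. For $t\in(0,H]$ put
\[
w_t=t\big(\gamma^2\cE_U/H^2+1/H\big).
\]
As $U\ge\gamma P_\pi U$, Lemma~\ref{lem:energy} gives $J^\pi_{w_t}\le2t$ for all $\pi$. For a batch of size $n$ and any $z\ge0$, Lemma~\ref{lem:conc} applied to $\gamma(U(s')-U(s))$ gives
\begin{equation}\label{eq:tail}
\Prob\big(|\xi(x)|>w_t(x)+zt/H\big)\le2\exp\big(-(1+z)nt^2/H^3\big).
\end{equation}

Call $x$ an \emph{outlier} of a survey if $|\xi(x)|>w_\alpha(x)$. Given the earlier stages, pairs are outliers independently, each with probability at most $\rho$. Let $O_j$ be the set of outliers in Stage $j$. Let $O_j^\circ\subseteq O_j$ consist of those still unaudited at the end of that stage.

For the analysis, draw all $3SA$ possible audit batches in advance. Lemma~\ref{lem:planner} then applies to screening, with the survey as $g^{\rm old}$ and the audit estimates as $g^{\rm new}$. Let $\cG$ be the event that
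\begin{itemize}
\item all five planners succeed;
\item every audit batch has $|\xi|\le w_\alpha$;
\item every survey batch has $|\xi|\le\min\{w_\alpha+\ell\alpha/H,\ w_\Delta\}$.
\end{itemize}
Since $N_0\ge n_0$ and $N_0\Delta^2/H^3\ge\ell$, inequality \eqref{eq:tail} and Lemma~\ref{lem:planner} give the unconditional bound
\begin{equation}\label{eq:G}
\Prob(\cG^c)\le\big(45(SA)^3+18SA\big)e^{-\ell}\le e^{-\ell/2}\le\delta/4 .
\end{equation}
Let $\widetilde c$ be a survey after any number of audits, and let $O^\circ$ be its set of unaudited outliers. On $\cG$, for all $\pi$ and $s$,
\begin{equation}\label{eq:err}
\big|J^\pi_{\widetilde c}(s)-J^\pi_c(s)\big|\le\min\big\{2\alpha+\ell\alpha\,d^\pi_s(O^\circ),\ 2\Delta\big\}.
\end{equation}
In particular $J^\star_{\widetilde c}\le3\Delta$. The candidate therefore satisfies
\begin{equation}\label{eq:cand}
J^{\pi_0}_c\le3\Delta+\alpha+2\Delta\le6\Delta ,
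\end{equation}
and $J^{\pi_0}_{\widetilde c}\le8\Delta$ for every $\widetilde c$. So on $\cG$, every call made in Stages 2--4 meets the condition $J^\star_g\le B$ of Lemma~\ref{lem:planner}.

\subsection{Certification and repair}

\paragraph{Step 1: few states need repair.}

\begin{lemma}\label{lem:few}
$\E|\cR|\le5\ell\sqrt\rho\,S$.
\end{lemma}

\begin{proof}
Condition on a successful Stage~1. Imagine running a screening for $K$ full rounds. In each round, the conditional probability of auditing a new outlier is $S^{-1}\sum_sd^\pi_s(O^\circ)$, where $\pi$ and $O^\circ$ are the current policy and unaudited outliers. The sum of these $K$ probabilities has expectation at most the expected number of outliers, which is at most $\rho SA$. Screening returns the policy of a uniformly chosen round, and $K\ge\sqrt\rho SA$. Thus
\[
\frac1S\sum_s\E\,d^{\pi_0}_s(O_2^\circ)\le\sqrt\rho,\qquad
\frac1S\sum_s\E\,d^{\pi_1}_s(O_3^\circ)\le\sqrt\rho .
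\]
Also $\E\,d^{\pi^\star}_s(O_2)\le\rho$ and $\E\,d^{\pi_0}_s(O_3)\le\rho$, because each of these policies is fixed before the survey concerned. Let $M_s$ be the sum of these four occupancies, so that $\sum_s\E M_s\le4\sqrt\rho S$.

On $\cG$, the bound \eqref{eq:err} and Lemma~\ref{lem:planner} give
\begin{align*}
J^{\pi_0}_c(s)&\le J^\star_c(s)+5\alpha+\ell\alpha\big(d^{\pi_0}_s(O_2^\circ)+d^{\pi^\star}_s(O_2)\big),\\
J_0(s)&\le J^{\pi_0}_c(s)+2\alpha+\ell\alpha\,d^{\pi_0}_s(O_3),\\
J_1(s)&\ge J^\star_c(s)-3\alpha-\ell\alpha\,d^{\pi_1}_s(O_3^\circ).
\end{align*}
Hence $J_0(s)-J_1(s)\le10\alpha+\ell\alpha M_s$, and $s\in\cR$ forces $\ell M_s>1$. Removing the conditioning yields $\E|\cR|\le4\ell\sqrt\rho S+Se^{-\ell/2}$. Finally, $e^{-\ell/2}\le\ell\sqrt\rho$, because $\ell\ge40$ and $L\le\ell/20$.
\end{proof}

\paragraph{Step 2: the candidate is good at certified states.}
This is the only step that must be sharp. Its deviation term involves just two policies, both independent of the main survey.

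\begin{lemma}\label{lem:cert}
The probability that $\cG$ holds and $J^{\pi_0}_c(s)-J^\star_c(s)>\eps-9\alpha$ for some $s\notin\cR$ is at most $\delta/2$.
\end{lemma}

\begin{proof}
Let $\xi$ denote the errors of the Stage~3 survey, and let $\widetilde c$ be that survey after screening. Then $\widehat c\ge c+\xi$, and on $\cG$ we have $\widetilde c\le c+\xi_++w_\alpha$. So on $\cG$, for $s\notin\cR$,
\[
J^{\pi_0}_{c+\xi}(s)\le J_0(s)+\alpha\le J_1(s)+12\alpha\le J^{\pi^\star}_{\widetilde c}(s)+12\alpha\le J^\star_c(s)+J^{\pi^\star}_{\xi_+}(s)+14\alpha .
\]
With $a_x=Hd^{\pi^\star}_s(x)$ and $b_x=Hd^{\pi_0}_s(x)$, this reads
\begin{equation}\label{eq:Z}
J^{\pi_0}_c(s)-J^\star_c(s)\le14\alpha+Z_s,\qquad Z_s:=\sum_x\big(a_x\xi(x)_+-b_x\xi(x)\big).
\end{equation}

Condition on the first two stages, assuming that Stage~1 succeeded and that \eqref{eq:cand} holds. The summands of $Z_s$ are then independent. Put $\varsigma_x^2=\gamma^2\Var_{P_x}(U)$. For $\pi\in\{\pi^\star,\pi_0\}$ we have $U=V^\pi+f$, where $f=J^\pi_c$ lies in $[0,6\Delta]$ and satisfies $f\ge\gamma P_\pi f$. By Lemma~\ref{lem:energy},
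\[
\gamma^2\sum_x\big(Hd^\pi_s(x)\big)^2\Var_{P_x}(f)\le H\gamma J^\pi_{\cE_f}(s)\le36H^2\eps .
\]
Lemma~\ref{lem:var} and Minkowski's inequality now give
\begin{equation}\label{eq:varU}
\sum_xa_x^2\varsigma_x^2\le\bar\sigma^2,\qquad\sum_xb_x^2\varsigma_x^2\le\bar\sigma^2 .
\end{equation}
Lemma~\ref{lem:energy} also gives $\sum_xa_x\varsigma_x^2\le H^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
\sum_xa_x\E\,\xi(x)_+\le\sum_xa_x\varsigma_x/\sqrt{n_0}\le\sqrt{H^3/n_0}=\alpha .
\end{equation}

Let $\lambda=2\log(2S/\delta)/\eps$, so that $\lambda H^2/N_0\le\eta$. The error $\xi(x)$ is an average of $n_x\ge N_0$ independent centred variables, each bounded by $H$ and of variance $\varsigma_x^2$. Bernstein's bound on the moment generating function gives
\[
\log\E e^{\lambda t\xi(x)}\le(1+\eta)\frac{\lambda^2t^2\varsigma_x^2}{2n_x}\qquad\text{for }|t|\le H .
\]
We need two further facts. First, Chebyshev's association inequality gives
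\[
\E e^{\lambda a_x\xi(x)_+-\lambda b_x\xi(x)}\le\E e^{\lambda a_x\xi(x)_+}\;\E e^{-\lambda b_x\xi(x)},
\]
since one factor increases and the other decreases in $\xi(x)$. Second, $e^{y_+}\le y_++e^y-y$ for all real $y$. For centred $Y$ this yields $\E e^{Y_+}\le\E Y_++\E e^Y\le e^{\E Y_+}\E e^Y$.

We have $n_x\ge N_2$ everywhere, and $n_x=N_1$ wherever $b_x>0$. Combining these facts with \eqref{eq:varU} and \eqref{eq:bias},
\[
\frac1\lambda\log\E e^{\lambda Z_s}\le\alpha+\frac{(1+\eta)\lambda\bar\sigma^2}2\Big(\frac1{N_1}+\frac1{N_2}\Big)\le\alpha+(1-49\eta)\frac\eps2 ,
\]
where we used $1/N_1+1/N_2\le1/N$. By Markov's inequality, $Z_s$ exceeds the right side by more than $\eps/2$ with probability at most $e^{-\lambda\eps/2}=\delta/(2S)$. Thus $Z_s\le\eps-23\alpha$ for all $s$, except with probability $\delta/2$. Substituting in \eqref{eq:Z} finishes the proof.
\end{proof}

\paragraph{Step 3: repair extends the guarantee to all states.}

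\begin{lemma}\label{lem:repair}
On $\cG$, outside an event of probability at most $\delta/4$, the following implication holds. If $J^{\pi_0}_c-J^\star_c\le\eps-9\alpha$ off $\cR$, then $J^{\widehat\pi}_c-J^\star_c\le\eps$ everywhere.
\end{lemma}

\begin{proof}
Condition on the first three stages and fix $x\in\cR\times\cA$. Call a pair $y$ heavy if $\nu_x(y)\ge\ell^{-2}$, and light otherwise. The probability that some heavy pair is not audited is at most $\ell^2e^{-2\ell}\le e^{-\ell}$.

Let $Y$ be $\ell^2$ times the $\nu_x$-mass of the light outliers. It is a sum of independent $[0,1]$-valued variables, and $\E Y\le\ell^2\rho\le1/3$. Hence $\E e^Y\le e^{2\E Y}\le2$ and $\Prob(Y>\ell)\le2e^{-\ell}$. Except with probability $3SAe^{-\ell}\le\delta/4$, we therefore have $\nu_x(O_4^\circ)\le1/\ell$ for all $x\in\cR\times\cA$.

Consider the excursion that starts at $x$, follows $\pi_0$, and ends just before the next visit to $\cR$. The chain defining $\nu_x$ repeats this excursion, so $\nu_x$ is proportional to the excursion's expected discounted visit counts. Now let $\pi$ be allowed in Stage~4 and let $s\in\cR$. Splitting a trajectory at its visits to $\cR$ shows that $d^\pi_s$ is a convex combination of the $\nu_x$. By \eqref{eq:err}, the final estimates $\widetilde c$ satisfy
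\[
|J^\pi_{\widetilde c}(s)-J^\pi_c(s)|\le3\alpha\qquad\text{for all allowed }\pi\text{ and all }s\in\cR .
\]

Let $\pi'$ be optimal for $c$ among allowed policies, and put $h=J^{\widehat\pi}_c-J^{\pi'}_c$. The last display and the planner's guarantee give $h\le7\alpha$ on $\cR$. For $s\notin\cR$ the two policies agree, so $h(s)\le\gamma\max h$. Hence $h\le7\alpha$ everywhere.

Next put $h'=J^{\pi'}_c-J^\star_c$. Since $\pi_0$ is allowed, $h'\le\eps-9\alpha$ off $\cR$. For $s\in\cR$ the action $\pi^\star(s)$ is allowed, so the Bellman equations give $h'(s)\le\gamma P_{s,\pi^\star(s)}h'\le\gamma\max h'$. Hence $h'\le\eps-9\alpha$ everywhere. Adding the two bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Correctness follows from \eqref{eq:reduce}, \eqref{eq:G} and Lemmas~\ref{lem:cert} and~\ref{lem:repair}. It remains to count queries.

The five planners use at most $C\,SAH^2\ell/(\eta^2\eps)$ queries. The three surveys use at most
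\[
3SA(N_0+1)+SN\big[(1+\omega)+\omega^2(1+1/\omega)\big]=3SA(N_0+1)+S(1+\omega)^2N .
\]
Here $\bar\sigma^2\le(1+\eta)\sigma^2+72H^2\eps/\eta$ and $\log(2/\rho)\le C\log\ell+2\eta^3L$. By \eqref{eq:sigma}, $SAn_0\eta^3L\le C\eta T_\star$. Planners and surveys together therefore obey a deterministic bound of the form \eqref{eq:main}.

Let $T'$ count the remaining queries, which are spent on occupancy draws and audits. There are at most $2(K-1)+A\lceil2\ell^3\rceil|\cR|$ draws. Each costs, with its audit, at most $H+\lceil\ell n_0\rceil\le3\ell n_0$ queries in conditional expectation. By Lemma~\ref{lem:few},
\[
\E T'\le C\ell^5\sqrt\rho\,SAn_0=Ce^{-\eta^3L}SAn_0 .
\]
With the same constant, Markov's inequality gives $\Prob(T'>CSAn_0)\le e^{-\eta^3L}$. The second term of \eqref{eq:main} absorbs $CSAn_0$, which proves both claims. \qed

\begin{remark}
One may stop if $T'$ reaches $SA\ell n_0$ and run the plug-in method of \citet{ZC26} instead, giving each algorithm failure probability $\delta/2$. This multiplies $T'$ by at most a constant, so Theorem~\ref{thm:upper} still holds. Every run then makes $O(\eta^{-2}SAH^3\eps^{-2}\log(SA/\delta))$ queries.
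\end{remark}

\section{Analysis: the lower bound}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume $\eta\le1/4$, and it suffices to prove the theorem with $C\sqrt\eta$ in place of $\eta$.

\paragraph{Step 1: the instances.}
One state is absorbing and has reward $0$. At every other state $s$, action $a$ earns reward $1$, stays at $s$ with probability $p_{s,a}$, and otherwise moves to the absorbing state. Thus $V^\pi(s)=\Phi(p_{s,\pi(s)})$, where $\Phi(q)=1/(1-\gamma q)$.

Let $p$ be the maximizer in \eqref{eq:Tstar} corresponding to the $v$ of Lemma~\ref{lem:var}. Then
\[
\Phi(p)=(1-v)H,\qquad1-p=\frac v{\gamma H(1-v)}\in\Big[\frac1{5H},\frac13\Big],\qquad\Phi'(p)^2p(1-p)=\sigma^2 .
\]
For $|t|\le2\eps$, define $p_t$ by $\Phi(p_t)=\Phi(p)+t$. Explicitly,
\[
p_t-p=\frac t{\gamma\Phi(p)(\Phi(p)+t)}=\big(1+O(\eps/H)\big)\frac t{\Phi'(p)} .
\]
Let $\Lambda_t$ be the likelihood ratio of $\mathrm{Ber}(p_t)$ to $\mathrm{Ber}(p)$. Both of its values are $1+O(\eps/H)$. Under $\mathrm{Ber}(p)$ it has mean $1$ and variance $(1+O(\eps/H))t^2/\sigma^2$. If $\eps\le H/C_\eta$, Taylor's theorem gives
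\begin{equation}\label{eq:renyi}
\E\Lambda_t^{-\eta}\le\exp\Big(\eta(1+2\eta)\frac{t^2}{2\sigma^2}\Big).
\end{equation}

Put $\eps'=(1+\eta)\eps$ and $A_0=1+\eta^{-2}$. Define
\[
(\eps_-,\eps_+)=
\begin{cases}
\big(\frac{\eps'}{1+\omega},\frac{\omega\eps'}{1+\omega}\big)&\text{if }A\le A_0,\\[2pt]
(0,\eps')&\text{if }A>A_0,
\end{cases}
\qquad
\kappa=\frac{(1+2\eta)(1+\eta)^4\eps^2}{2\sigma^2(1+\omega)^2}.
\]
In both cases \eqref{eq:renyi} gives $\E\Lambda_{-\eps_-}^{-\eta}\le e^{\eta\kappa}$ and $\E\Lambda_{\eps_+}^{-\eta}\le e^{\eta(A-1)\kappa}$.

We draw the $S-1$ non-absorbing states independently. With probability $1-\eta$, a state is \emph{null}: all its actions have parameter $p$. Otherwise, choose a uniform ordered pair of distinct actions $(a,b)$. Give $a$ the parameter $p_{-\eps_-}$, give $b$ the parameter $p_{\eps_+}$, and leave the others at $p$. Choosing $a$ at such a state loses $\eps'>\eps$.

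\paragraph{Step 2: the posterior error at one state.}
Draw the infinite sequence of answers at each pair in advance. Let $\Lambda^\pm_{s,a}(n)$ be the product of the ratios $\Lambda_{\pm\eps_\pm}$ over the first $n$ answers at $(s,a)$. Define the nonnegative variables
\begin{gather*}
M^-_{s,a}=\sup_{n\ge0}\big[-\log\Lambda^-_{s,a}(n)-n\kappa\big],\qquad
M^+_{s,a}=\sup_{n\ge0}\big[-\log\Lambda^+_{s,a}(n)-n(A-1)\kappa\big],\\
M_s=\max_aM^-_{s,a}+\frac1{A-1}\sum_aM^+_{s,a}.
\end{gather*}
Given that $s$ is null, the maximal inequality for nonnegative supermartingales gives $\Prob(M^\pm_{s,a}>z)\le e^{-\eta z}$. Also $M^-_{s,a}=0$ when $A>A_0$. Hence $\E[M_s\mid s\text{ null}]\le(A_0+2)/\eta$.

Call $s$ \emph{regular} if it is null, $M_s\le(A_0+2)/\eta^2$, and its posterior probability of being null, given the final transcript, is at least $\eta$. A state is null while that posterior probability is below $\eta$ with probability at most $\eta$. So each state is regular with probability at least $1-3\eta$.

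Let $e_s$ be the posterior probability that $V^{\widehat\pi}(s)<V^\star(s)-\eps$. Let $n_{s,a}$ be the query counts, put $T_s=\sum_an_{s,a}$, and write $\widehat a=\widehat\pi(s)$. For $b\ne\widehat a$, the configuration indexed by $(\widehat a,b)$ has prior mass at least $\eta/(A_0(A-1))$. When $A>A_0$, this holds because the configuration depends on $b$ alone and has mass $\eta/A$. For regular $s$, Bayes' rule and the AM--GM inequality give
\begin{equation}\label{eq:es}
e_s\ge\frac{\eta^2}{A_0}\,\Lambda^-_{s,\widehat a}(n_{s,\widehat a})\,\frac1{A-1}\sum_{b\ne\widehat a}\Lambda^+_{s,b}(n_{s,b})
\ge\frac{\eta^2}{A_0}\,e^{-M_s-\kappa T_s}\ge\frac{e^{-\kappa T_s}}{C_\eta}.
\end{equation}

\paragraph{Step 3: combining the states.}
The prior and the likelihood both factor over states, so the posterior does too. With $Z=\sum_se_s$, correctness implies
\[
1-\delta\le\E\prod_s(1-e_s)\le\E e^{-Z}.
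\]
It follows that $\Prob(Z>\delta/\eta)\le\delta/(1-e^{-\delta/\eta})\le\delta+\eta$. By Markov's inequality, the number $S'$ of regular states is at least $(1-\sqrt\eta)(S-1)\ge S/4$, except with probability $3\sqrt\eta$.

Outside these two exceptional events, \eqref{eq:es} and Jensen's inequality give
\[
\kappa T\ge\sum_{s\text{ regular}}\log\frac1{C_\eta e_s}\ge S'\log\frac{S'}{C_\eta Z}\ge(1-\sqrt\eta)(S-1)(1-\eta)L ,
\]
provided $S/\delta$ is large enough in terms of $\eta$. Hence $T\ge(1-C\sqrt\eta)(1-1/S)T_\star$ with probability at least $1-\delta-4\sqrt\eta$ under the prior. The same must hold for some MDP in its support. \qed

\subsection{Proof of Corollary~\ref{cor}}

Condition \eqref{eq:regime} implies $\eps/H\to0$, so Theorem~\ref{thm:lower} gives both lower bounds. For fixed $\eta$, \eqref{eq:sigma} and \eqref{eq:regime} give $\overline T\le(1+C\eta+o(1))T_\star$. This remains true if the algorithm is run with a fixed multiple of $\delta$ as its failure probability.

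For $\mathsf T_{\rm exp}$, output an arbitrary policy without sampling with probability $(1-\eta)\delta$. Otherwise run the algorithm with failure probability $\eta\delta$. For $\mathsf T_{\rm fix}$, run it with failure probability $\delta/2$ and stop it if it would exceed its bound $\overline T$. This happens with probability at most $S^{-\eta^3}$, which is eventually below $\delta/2$. In both cases let $\eta\to0$. \qed

\section{Discussion}

We have identified the leading term of the minimax sample complexity of policy learning with a generative model. To first order, the hardest MDP is a collection of independent best-arm problems whose arms are self-loops. Several questions remain open.

\begin{itemize}
\item \emph{Accuracy of the order of the horizon.} Theorem~\ref{thm:upper} applies when $\eps$ is a fixed fraction of $H$, but it does not identify the constant there. That would call for a version of Lemma~\ref{lem:var} with relative entropy in place of variance.
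\item \emph{Deterministic budgets at very high confidence.} If $\delta$ is polynomially small in $S$, or smaller, we determine $\mathsf T_{\rm exp}$ but not $\mathsf T_{\rm fix}$.
\item \emph{Randomized policies.} Theorem~\ref{thm:lower} concerns deterministic output policies. Mixing nearly tied actions may lower the constant when $A$ is small.
\item \emph{Lower-order terms.} We have not optimized the constants in \eqref{eq:main}, and we do not know whether the iterated logarithm is needed.
\end{itemize}

\appendix

\section{Preliminary facts}

\begin{lemma}\label{lem:energy}
If $0\le f\le b$ and $f\ge\gamma P_\pi f$, then $\gamma J^\pi_{\cE_f}\le b^2$.
\end{lemma}

\begin{proof}
Put $h=f-\gamma P_\pi f\ge0$. Along $\pi$,
\[
\gamma\cE_f=\gamma P_\pi f^2-2f(f-h)+\gamma f^2\le-(I-\gamma P_\pi)f^2+2bh .
\]
Applying the nonnegative matrix $(I-\gamma P_\pi)^{-1}$ gives $\gamma J^\pi_{\cE_f}\le2bf-f^2\le b^2$.
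\end{proof}

\begin{lemma}\label{lem:conc}
Let $|X|\le b$, $0<\theta\le1/b$ and $\tau>0$, and put $w=\theta\E X^2+\tau$. Let $\widehat\E$ denote the average over $n$ independent copies. Then
\[
\Prob\big(|\widehat\E X-\E X|\ge w\big)\le2e^{-n\theta\tau},\qquad
\Prob\big(\theta|\widehat\E X^2-\E X^2|\ge w/2\big)\le2e^{-n\theta\tau/4}.
\]
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{\pm\theta(X-\E X)}\le e^{\theta^2\E X^2}$. Chernoff's bound gives the first claim. For the second, apply the first to $\theta X^2$ with parameters $\theta/2$ and $\tau/2$, and use $\theta^2X^4\le X^2$.
\end{proof}

\section{Proofs of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

Call the initial state $s_0$. Write $P=P_\pi$, $r=r_\pi$ and $d_s=d^\pi_{s_0}(s,\pi(s))$. The quantity to be bounded is convex in $r$, so we may assume $r\in\{0,1\}^{\cS}$. Put
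\[
v=V^\pi/H,\qquad m_s=|v_s-r_s|,\qquad y_s=\gamma Hd_s\Var_{P_s}(v).
\]
The quantity then equals $\gamma H^3\sum_sd_sy_s$.

\paragraph{A global identity and a local bound.}
Let $f=v(1-v)$. Consider a Bernoulli variable whose conditional mean is $r_s$ with probability $1-\gamma$ and $v_{s'}$ with probability $\gamma P_s(s')$. Its mean is $v_s$. Since $v_s-r_s=\gamma(P_sv-r_s)$, the law of total variance gives
\[
f_s-\gamma P_sf=\gamma\Var_{P_s}(v)+\frac{1-\gamma}\gamma m_s^2\ge0 .
\]
Let $G=(I-\gamma P)^{-1}$, so that $G(s_0,s)=Hd_s$. Define
\[
q_s:=G(s_0,s)(f_s-\gamma P_sf)=y_s+d_sm_s^2/\gamma .
\]
Then $\sum_sq_s=f_{s_0}$.

Let $h_s=\E_{s_0}\gamma^{\tau_s}$, where $\tau_s$ is the hitting time of $s$. The strong Markov property gives $G(s_0,\cdot)\ge h_sG(s,\cdot)$, with equality at $s$. Hence $q_s\le h_sf_s=h_sm_s(1-m_s)$.

Let $D_i=\sum_{s:r_s=i}d_s$, so that $D_1=v_{s_0}$ and $D_0=1-v_{s_0}$. If $r_s=i$, then $1-m_s$ is the occupancy of the states with reward $i$ when the chain starts at $s$. Thus $h_s(1-m_s)\le D_i$, and so $q_s\le D_im_s$.

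Put $F(t)=(1-1/t)_+^2$, with $F(0)=0$. For any $\mu>0$ and any $s$ with $r_s=i$, maximizing over $m_s$ gives
\begin{equation}\label{eq:local}
d_sy_s-\mu q_s=(d_s-\mu)q_s-\frac{d_s^2m_s^2}\gamma
\le(d_s-\mu)_+D_im_s-\frac{d_s^2m_s^2}\gamma
\le\frac{\gamma D_i^2}4F\Big(\frac{d_s}\mu\Big).
\end{equation}

\paragraph{Summing over states.}
We claim that $F(a)+F(b)\le F(t)$ whenever $a,b\ge0$ and $t=a+b\le3+\sqrt2$. If $\min\{a,b\}\le1$, this follows from monotonicity. Otherwise put $z=1/(ab)\in[4/t^2,1/(t-1)]$. Then
\[
F(a)+F(b)=2-2(t+1)z+t^2z^2,
\]
which is convex in $z$. At one endpoint it equals $F(t-1)\le F(t)$. At the other it equals $2(1-2/t)^2$, which is at most $F(t)$ because $t\le3+\sqrt2$. This proves the claim.

If $1/\mu\le3+\sqrt2$, we may therefore sum \eqref{eq:local} over each reward class to obtain
\[
\sum_sd_sy_s\le\Psi(v_{s_0}),\qquad
\Psi(z):=\mu z(1-z)+\frac\gamma4\big[(1-z-\mu)_+^2+(z-\mu)_+^2\big].
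\]

\paragraph{Choosing the multiplier.}
Define $u\in(0,1/4]$ and $\mu$ by
\[
\gamma=\frac{2u(1-2u)}{1-3u},\qquad\mu=\frac{u(1-u)}{1-2u}.
\]
Both right sides increase in $u$. At $u=1/4$ they equal $1$ and $3/8$. At $u=0.179$ the first is below $1/2$ and the second exceeds $0.228>1/(3+\sqrt2)$. So $u\in[0.179,0.25]$ and $\mu$ is admissible. Direct calculation gives
\[
u<\mu\le\frac38,\qquad\frac\gamma2(1-u-\mu)=u(1-u),\qquad
\frac\gamma\mu=2+\frac{2u^2}{(1-u)(1-3u)}\in\Big(2,\frac83\Big].
\]
The function $\Psi$ is symmetric about $1/2$. By these relations it is convex on $[\mu,1-\mu]$, concave on $[0,\mu]$, and stationary at $u$. Its maximum over $[0,1]$ is therefore
\[
\Psi(u)=\mu u(1-u)+\frac{u^2(1-u)^2}\gamma=u(1-u)^2\Big(1-\frac u\gamma\Big).
\]
Hence the quantity in the lemma is at most $H^3u(1-u)^2(\gamma-u)$, which is at most $\sigma^2$ by \eqref{eq:sigma}.

For the self-loop of Section~\ref{sec:lower} with parameter $p$, the quantity equals $\gamma^2p(1-p)/(1-\gamma p)^4$. Maximizing over $p$ shows that $u$ attains the maximum in \eqref{eq:sigma}. \qed

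\subsection{Proof of Lemma~\ref{lem:planner}}\label{app:planner}

\paragraph{Construction.}
Put
\[
b=2B,\quad\theta=\frac{\eps_0}{400B^2},\quad\tau=\frac{\eps_0}{400H},\quad
n=\Big\lceil\frac{4\ell}{\theta\tau}\Big\rceil,\quad k=14\theta,\quad\zeta=2kb\le\frac12 .
\]
Each allowed pair $x$ holds a training batch and a holdout batch of $n$ samples each. Their empirical distributions are $\widetilde P_x$ and $P'_x$. For $W\in[0,b]^{\cS}$, let $w_W=\theta\cE_W+\tau$, and let $w'_W$ be the same expression with $P'$ in place of $P$.

When called with cost $g$, the planner computes the unique solution of
\begin{equation}\label{eq:W}
W(s)=\min\Big\{b,\ \min_{a\text{ allowed}}\big[g(s,a)+\gamma\widetilde P_{s,a}W\big]\Big\}.
\end{equation}
It then tests the allowed pairs in a fixed order. The pair $x$ passes if $|(\widetilde P_x-P'_x)W|\le4w'_W(x)$. At the first failure, the planner replaces both batches of that pair, solves \eqref{eq:W} again, and restarts the tests. When all pairs pass, it returns a policy $\pi$ attaining the inner minimum in \eqref{eq:W}, together with
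\[
J=\Big(\frac{W+kW^2}{1+\zeta}-7H\tau\Big)_+ .
\]
Batches are kept from one call to the next. At the $SA$-th failure overall, the planner gives up, and from then on returns $J=0$ and an arbitrary allowed policy. It thus solves \eqref{eq:W} at most $2SA$ times and makes at most $4SAn$ queries.

For the analysis, condition on the caller's randomness. Draw $SA$ training batches and $SA$ holdout batches for every pair in advance.

\paragraph{Step 1: the holdouts are accurate.}
Call a holdout batch at $x$ accurate for $W$ if
\[
|(P'_x-P_x)W|\le w_W(x)\qquad\text{and}\qquad|w'_W(x)-w_W(x)|\le w_W(x)/2 .
\]
Fix one holdout batch, and consider the modified run in which it always reports a pass. The at most $2SA$ vectors $W$ of that run are independent of the batch. The actual run agrees with the modified one until the batch first reports a failure, after which the batch is not used again. So every $W$ on which it is actually consulted occurs in the modified run.

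By Lemma~\ref{lem:conc} and a union bound, all holdouts are accurate whenever consulted, except with probability $8(SA)^3e^{-\ell}$. In that case,
\begin{equation}\label{eq:test}
\text{fail}\ \Longrightarrow\ |(\widetilde P_x-P_x)W|\ge w_W(x),\qquad
\text{pass}\ \Longrightarrow\ |(\widetilde P_x-P_x)W|\le7w_W(x).
\end{equation}

\paragraph{Step 2: a single training batch is rarely inaccurate.}
Fix $g$ and all training rows other than the one at $x$. We claim that the solution of \eqref{eq:W} satisfies
\begin{equation}\label{eq:one}
\Prob\big(|(\widetilde P_x-P_x)W|\ge w_W(x)\big)\le4e^{-4\ell}.
\end{equation}
The argument adapts the bracketing idea of \citet{ZC26}.

For $z\in\mathbb R$, let $W_z\in[0,b]^{\cS}$ solve \eqref{eq:W} with the term of $x$ replaced by the constant $z_+$. This family does not depend on $\widetilde P_x$. By contraction, $\|W_z-W_{z'}\|_\infty\le|z-z'|$. By uniqueness, $W=W_{\widehat z}$ for $\widehat z=g(x)+\gamma\widetilde P_xW\ge0$. Define
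\[
R(z)=z-g(x)-\gamma P_xW_z,\qquad\widetilde R(z)=z-g(x)-\gamma\widetilde P_xW_z .
\]
Then $\widetilde R$ is increasing, $\widetilde R(\widehat z)=0$, and $R(z)-\widetilde R(z)=\gamma(\widetilde P_x-P_x)W_z$.

Let $z_1$ be the smallest $z$ with $R(z)\ge\gamma w_{W_z}(x)$. It exists by continuity, since $R(z)\to\pm\infty$ as $z\to\pm\infty$, and it does not depend on $\widetilde P_x$. Suppose $(\widetilde P_x-P_x)W\ge w_W(x)$. Then $\widehat z\ge z_1$, so $\widetilde R(z_1)\le0$, and therefore
\[
(\widetilde P_x-P_x)W_{z_1}\ge w_{W_{z_1}}(x).
\]
By Lemma~\ref{lem:conc} this has probability at most $2e^{-4\ell}$. The other sign is handled in the same way, using the largest $z$ with $R(z)\le-\gamma w_{W_z}(x)$. This proves \eqref{eq:one}.

\paragraph{Step 3: the planner does not give up.}
A \emph{history} lists the cost switches and failed tests in order, each with its pair, up to the $SA$-th failure. There are at most $(2SA+1)^{2SA}$ histories.

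Fix one history. It specifies the pair $x_i$ of the $i$-th failure, the cost at that moment, and which training batches are then in use. Through \eqref{eq:W}, it therefore defines a vector $W^{(i)}$ as a function of the training batches. Let $E_i$ be the event that the batch failing at that moment satisfies $|(\widetilde P_{x_i}-P_{x_i})W^{(i)}|\ge w_{W^{(i)}}(x_i)$.

Given all other batches, $E_i$ has probability at most $4e^{-4\ell}$ by \eqref{eq:one}. The events $E_j$ with $j>i$ do not involve this batch, because it has been discarded. Integrating out the failing batches in the order $i=1,2,\dots$ gives $\Prob(\bigcap_iE_i)\le(4e^{-4\ell})^{SA}$.

If the holdouts are accurate and the planner gives up, then by \eqref{eq:test} all the events $E_i$ of the realized history occur. This has probability at most
\[
\big((2SA+1)^2\cdot4e^{-4\ell}\big)^{SA}\le e^{-\ell}.
\]
The total exceptional probability is thus at most $9(SA)^3e^{-\ell}$.

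\paragraph{Step 4: passing all tests implies \eqref{eq:planner}.}
Fix a call with $J^\star_g\le B$ and its final vector $W$. For an allowed pair $x=(s,a)$, put $D=P_xW-W(s)$ and $\beta=(1-\gamma)/\gamma$. By \eqref{eq:W} and \eqref{eq:test},
\[
D\ge\beta W(s)-g(x)/\gamma-7\theta\cE_W(x)-7\tau .
\]
Let $\phi=W+kW^2$. Then $P_x\phi-\phi(s)=\lambda D+k\cE_W(x)$, where $\lambda=1+2kW(s)\in[1,1+\zeta]$. Since $7\theta\lambda\le k$ and $\lambda W(s)\ge\phi(s)$, we obtain
\[
\phi(s)\le(1+\zeta)\big(g(x)+7\tau\big)+\gamma P_x\phi .
\]
Thus $f=\phi/(1+\zeta)-7H\tau$ satisfies $f(s)\le g(x)+\gamma P_xf$. As $g\ge0$, so does $J=f_+$. This proves the first part of \eqref{eq:planner}, and iterating it gives $J\le J^\star_g\le B$.

Put $\eps_1=\zeta b+7H\tau=119\eps_0/400$. The definition of $J$ gives $W\le J+\eps_1<b$, so the cap in \eqref{eq:W} is inactive. Along $\pi$ we therefore have
\[
D\le\beta W(s)-g(x)/\gamma+7\theta\cE_W(x)+7\tau .
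\]
Let $\psi=W-kW^2$. Then $P_x\psi-\psi(s)=\lambda'D-k\cE_W(x)$, where $\lambda'=1-2kW(s)\in[1-\zeta,1]$. Since $7\theta\lambda'\le k$ and $\lambda'W(s)\le\psi(s)$,
\[
\psi(s)\ge(1-\zeta)g(x)-7\tau+\gamma P_x\psi .
\]
Iterating gives $(1-\zeta)J^\pi_g\le W+7H\tau$. As $\zeta\le1/2$, we conclude that
\[
J^\pi_g\le W+2\eps_1\le J+3\eps_1\le J+\eps_0 .
\]
This is the second part of \eqref{eq:planner}. \qed

\end{document}
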